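# WHICH SURROGATE DISTRIBUTIONS CAN BE MERGED IN ANY ORDER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A merged cluster in a key-value (KV) cache can be represented by a surrogate distribution with a few atoms. For aligned keys, a recently proposed two-atom surrogate is exact on two tokens and can be updated in any order without retaining further information about the keys. We ask whether these properties survive with more atoms or without alignment. For every $n\ge2$, we prove that a continuous, order-invariant $n$-atom surrogate can be exact on $n$ tokens if and only if the keys range over at most two dimensions. For two atoms the failure is total: from dimension three on, every mean-preserving rule has a pair of keys on which it errs as badly as the one-atom count correction. Exactness on $n$ keys with arbitrary multiplicities forces dimension one, where it characterizes generalized Gaussian quadrature. This extends the Kolmogorov–Nagumo–de Finetti characterization of means from one atom to $n$. Finally, in dimension three or more, the centroid is the only self-consistent rule that respects the similarities of key space, however many atoms are allowed.

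## 1 INTRODUCTION

Merging shrinks a KV cache by replacing a cluster of tokens with a summary. Anonymous (2027) observes that the attention score of a cluster is a cumulant generating function, so that a summary can be viewed as a surrogate distribution. When the keys share a direction, that paper places two equal atoms at $\mu_r\pm\sigma_r$, the mean key norm plus or minus one standard deviation.

This surrogate combines two useful properties. It loses nothing when two tokens are merged. It also carries everything needed for the next merge: pooling the atoms of two clusters and compressing again gives the same result as compressing all their keys at once. Real keys are not aligned, however, and two atoms may be too few. Since $n$ atoms can hold any $n$ keys, counting parameters suggests no obstacle to a general version. Does one exist?

We show that the answer depends on the dimension of the keys, for a topological reason. Our contributions are as follows.

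- **A dimension threshold.** An order-invariant $n$-atom rule that is exact on $n\ge2$ tokens exists in dimensions one and two, and in no others (Thm. 3.3).
- **A sharp error bound.** From dimension three on, a second atom does not reduce the worst-case error of a mean-preserving rule on two-token merges (Thm. 3.4).
- **A classification for aligned keys.** The rules exact on $n$ weighted keys are the generalized Gaussian quadratures (Thm. 3.5). The equal-weight rule $\mu_r\pm\sigma_r$ has no counterpart with three or more atoms (Thm. 3.7).
- **The role of spare atoms.** Ten atoms restore two-token exactness in every even dimension. Above dimension two, no number suffices for a self-consistent rule without preferred coordinates (Sec. 3.3).

None of the impossibility results assumes that a rule is smooth, algebraic or built from moments. Proofs are given in the appendix.

## 2 RELATED WORK

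**Cache compression.** The one-atom surrogate is the count correction of KeepKV (Tian et al., 2026). Other methods replace a block of tokens by several entries (Zweiger et al., 2026; Liberty et al., 2026), and Haverbeck et al. (2026) compose atomic summaries along a merge-and-reduce tree. Fan (2026) shows that exactness for all queries requires an entry for each distinct cache row. We require exactness only on clusters that fit in the summary, and ask whether the result can be independent of the tree.

**Means and quadrature.** Kolmogorov (1930), Nagumo (1930) and de Finetti (1931) showed that continuous, strictly monotone, associative means have the form $f^{-1}(\mathbf E[f])$. Kiss & Shulman (2026) recently removed the continuity hypothesis. These results concern one atom. Quadrature for a prescribed Chebyshev system is classical (Karlin & Studden, 1966), and Riener & Schweighofer (2018) characterize the Gauss rule among rules of prescribed polynomial exactness. Our characterization prescribes no test functions. Its first step adapts Stone's (1949) embedding of convex spaces, with a cancellation argument found in Neumann (1970) and Capraro & Fritz (2013).

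**Topological obstructions.** The idea of exchanging two points along a loop comes from the theorem of Mairhuber (1956) and Curtis (1959) on multivariate interpolation. Amir et al. (2023) show that between $nd$ and $2nd+1$ moments are needed to distinguish $n$-point multisets in $\mathbb R^d$. Their lower bound does not exclude the rules studied here, since $n$ weighted atoms have $n(d+1)-1$ parameters.

## 3 ORDER-INVARIANT SURROGATES

Let the keys range over $\mathbb R^d$, and absorb the usual logit scale into the query $q$. Aligned keys are the case $d=1$, with each key identified with its coordinate $r$ along the common direction. A cluster of $m$ keys with empirical distribution $p$ has score
$$s^\star(q)=\log m+\log\mathbf E_p\big[e^{q^Tk}\big].\tag{1}$$
A slot stores $m$ and a surrogate $S(p)$, and computes $s(q)$ by using $S(p)$ in Eqn. 1. Distinct exponentials are linearly independent, so $s=s^\star$ for every query exactly when $S(p)=p$.

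Write $\mathcal P$ for the finitely supported probability distributions on $\mathbb R^d$, with the weak topology. Let $\mathcal P_n$ consist of those with at most $n$ atoms. Let $\mathcal E_n\subseteq\mathcal P_n$ consist of the empirical distributions of $n$ keys, with repeats allowed.

**Definition 3.1 (Merge Rule):** An *$n$-atom rule* is a map $S:\mathcal P\to\mathcal P_n$ with two properties.

- *Continuity.* For each $m$, $S(\sum_{i=1}^m w_i\delta_{k_i})$ is continuous in the keys $k_i$ and the weights $w_i\ge0$.
- *Order invariance.* $S(tp+(1-t)p')$ is determined by $t$, $S(p)$ and $S(p')$.

The second property says that slots can be merged from their counts and surrogates alone, and that every merge tree ends at the surrogate of the whole cluster.

A rule is *exact* on a set of distributions if it fixes each of them. It is *self-consistent* if $S(S(p))=S(p)$, in which case merging amounts to pooling the atoms and applying $S$. It is *basis-free* if it commutes with every similarity $k\mapsto aQk+b$, where $a>0$ and $Q$ is orthogonal. Attention has this symmetry, with $q\mapsto Qq/a$.

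Our main tool is that every rule records moments of some kind.

**Lemma 3.2 (Hidden Statistics):** For every rule there is a continuous map $\phi:\mathbb R^d\to\mathbb R^N$, with $N$ at most the covering dimension of $S(\mathcal P)$, such that
$$S(p)=S(p')\iff\mathbf E_p[\phi]=\mathbf E_{p'}[\phi].$$
The convex hull $K$ of the image of $\phi$ has nonempty interior. The bijection $\psi:K\to S(\mathcal P)$ defined by $\psi(\mathbf E_p[\phi])=S(p)$ is continuous on that interior.

We call $U=\operatorname{span}(1,\phi_1,\dots,\phi_N)$ the *statistics* of the rule. The lemma forces the surrogates to fit together as a convex set, which they can rarely do. Tab. 1 summarizes the outcome.

*Table 1: Rules with $n\ge2$ atoms. The last row gives the largest possible space of statistics.*

| Requirement | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| exact on $\mathcal E_n$ | every $n$ | every $n$ | none |
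| exact on $\mathcal P_n$ | generalized Gauss rules | none | none |
| exact on $\mathcal E_n$, equal weights | only $n=2$ | every $n$ | none |
| basis-free, self-consistent | polynomials, degree $\le2n-1$ | harmonic polynomials, degree $\le n$ | affine functions |

### 3.1 UNALIGNED KEYS

In the plane there is a simple construction, which we call the *root rule*. Regard keys as complex numbers, and choose $n$ equally weighted atoms that match $\mathbf E[k],\dots,\mathbf E[k^n]$. As in Chebyshev's equal-weight quadrature, Newton's identities give these atoms as the roots of a polynomial. For $n=2$ they are
$$\bar k\pm\sqrt{\mathbf E[(k-\bar k)^2]},\qquad \bar k=\mathbf E[k].$$
Nothing can take the place of this rule in higher dimensions.

**Theorem 3.3 (Dimension Threshold):** Let $n\ge2$. An $n$-atom rule that is exact on $\mathcal E_n$ exists if and only if $d\le2$.

One might hope to settle for approximate exactness. With two atoms, no worst-case improvement over the count correction is possible.

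**Theorem 3.4 (Two Atoms Are No Better Than One):** Let $d\ge3$, and let $S$ be a two-atom rule that preserves the mean key. For every $a\in\mathbb R^d$ and $\rho>0$ there is a unit vector $u$ such that the surrogate of the two keys $a\pm\rho u$ is supported in the hyperplane $u^T(k-a)=0$. For this pair,
$$s^\star(zu)-s(zu)=\log\cosh(\rho z)\qquad\text{for all }z\in\mathbb R.\tag{2}$$

On the keys $a\pm\rho u$, the count correction has error $\log\cosh(\rho\,q^Tu)\le\log\cosh(\rho\|q\|)$. It is therefore minimax optimal on two-token merges among these rules, at every separation and every query norm.

Both impossibility proofs remain valid when clusters are restricted to an open convex set of keys, which for Thm. 3.4 must contain the pairs in question. Confining the keys to a narrow cone does not avoid them.

### 3.2 ALIGNED KEYS

A $2n$-dimensional space of continuous functions on $\mathbb R$ is a *Chebyshev space* if each nonzero member has fewer than $2n$ zeros. If it contains the constants, its *Gauss rule* sends $p$ to the unique member of $\mathcal P_n$ with the same expectations on that space. The *classical* Gauss rule uses the polynomials of degree less than $2n$.

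**Theorem 3.5 (Characterization of Gaussian Quadrature):** Let $n\ge2$. An $n$-atom rule that is exact on $\mathcal P_n$ exists if and only if $d=1$. For $d=1$, these rules are precisely the Gauss rules of the $2n$-dimensional Chebyshev spaces containing the constants. The only basis-free one is the classical Gauss rule.

The classical rule extends to values. If its atoms and weights are $x_i$ and $\lambda_i$, give atom $i$ the value $\mathbf E[L_i(r)v]/\lambda_i$, where $L_i$ is the Lagrange basis polynomial. This preserves $\mathbf E[r^jv]$ for $j<n$, so values also merge in any order. Standard quadrature theory then gives the following, where $z$ is the scalar query.

**Proposition 3.6 (Gauss Corrections):** If the key norms lie in an interval of length $\epsilon$, the classical Gauss rule satisfies
$$0\le s^\star(z)-s(z)\le\frac{4e^{\epsilon|z|}}{(2n)!}\Big(\frac{\epsilon|z|}{4}\Big)^{2n}.$$
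For $n=2$ and $\sigma_r>0$, put $c=\mathbf E[(r-\mu_r)^3]/(2\sigma_r^2)$ and $b=\sqrt{\sigma_r^2+c^2}$. Let $\mu_v=\mathbf E[v]$ and $\Sigma_{rv}=\mathbf E[(r-\mu_r)v]$. The score and attention-weighted value of the slot are
$$s(z)=\log m+(\mu_r+c)z+\log\Big(\cosh bz-\frac cb\sinh bz\Big),\qquad v(z)=\mu_v+\frac{\tanh bz}{b-c\tanh bz}\,\Sigma_{rv}.\tag{3}$$

At $c=0$ these are the corrections of Anonymous (2027). One more stored scalar thus turns their cubic score error into a quartic one. Eqn. 3 uses unequal weights, and beyond two atoms there is no alternative.

**Theorem 3.7 (Equal Weights):** Let $n\ge2$. A rule that takes values in $\mathcal E_n$ and is exact on $\mathcal E_n$ exists if and only if $d=2$ or $(d,n)=(1,2)$. The only basis-free ones are the root rule and $\mu_r\pm\sigma_r$, respectively.

### 3.3 EXTENSIONS

We now allow a slot more atoms than the number of tokens it must reproduce. The next result assumes no exactness at all.

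**Theorem 3.8 (Basis-Free Rules):** Let $S$ be a self-consistent, basis-free $n$-atom rule with statistics $U$.

1. If $d=1$, then $U$ consists of the polynomials of degree at most $D$, for some $1\le D\le2n-1$.
2. If $d=2$, then $U$ consists of the harmonic polynomials of degree at most $D$, for some $1\le D\le n$.
3. If $d\ge3$, then $S(p)=\delta_{\bar k}$ for every $p$.

Once coordinates may be preferred, a bounded number of spare atoms is enough for pairs.

**Proposition 3.9 (Ten Atoms):** For every even $d$ there is a self-consistent, mean-preserving ten-atom rule that is exact on $\mathcal E_2$.

## 4 DISCUSSION AND CONCLUSION

The favorable behavior of the surrogate $\mu_r\pm\sigma_r$ depends on low dimension. It continues along the line as Gaussian quadrature and into the plane as the root rule, and it goes no further. A design for high-dimensional keys that is exact on small clusters must use spare atoms, keep information beyond the surrogate, or give up continuity or order invariance.

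### 4.1 LIMITATIONS

**Scope.** Def. 3.1 describes slots whose key information is a count and a query-independent atomic distribution that depends only on $p$. It does not cover the scaled and logit-space variants of Anonymous (2027), or rules that consult the values when merging keys. The results are worst-case statements, and we report no experiments.

**Open cases.** We do not treat approximate order invariance. For even $d\ge4$, the least number of atoms needed for two-token exactness lies between three and ten, and we have not determined it.

## A DERIVATIONS AND PROOFS

### A.1 SYMBOLS AND STANDARD FACTS

Write $\Phi(p)=\mathbf E_p[\phi]$, and write $K^\circ$ for the interior of $K$. Let $\mathcal P_n^\circ$ and $\mathcal E_n^\circ$ be the subsets with exactly $n$ distinct atoms. The set $\mathcal P_n^\circ$ is open in $\mathcal P_n$. It is a smooth manifold, with positions and weights as local coordinates. Homology has coefficients in $\mathbb Z_2$.

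We use four classical facts (Hurewicz & Wallman, 1941; Spanier, 1966; Karlin & Studden, 1966, Ch. II).

- **Dimension.** On separable metric spaces, covering dimension is monotone and takes the usual value on manifolds. A countable union of closed sets of dimension at most $l$ has dimension at most $l$. Hence $\dim\mathcal P_n=n(d+1)-1$ and $\dim\mathcal E_n=nd$.
- **Invariance of domain.** A continuous injection of an $l$-manifold into $\mathbb R^N$ requires $N\ge l$, and it is an open map when $N=l$.
- **Alexander duality.** If $Z$ is closed in an open set $\Omega\subseteq\mathbb R^N$, then $H_i(\Omega,\Omega\setminus Z)\cong\check H_c^{N-i}(Z)$. This group vanishes if $\dim Z<N-i$.
- **Krein's theorem.** Fix a $2n$-dimensional Chebyshev space on $[a,b]$. For every positive measure on $[a,b]$ with at least $n$ atoms in $(a,b)$, some positive measure on $n$ points of $(a,b)$ has the same integrals on that space.

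### A.2 PROOF OF LEMMA 3.2

For finitely supported positive measures of equal mass, write $\mu\sim\mu'$ if their normalizations have the same surrogate. By order invariance, $\mu\sim\mu'$ implies $\mu+\nu\sim\mu'+\nu$.

*Cancellation.* Suppose $p+\nu\sim p'+\nu$. Replacing one copy at a time gives $lp+\nu\sim lp'+\nu$ for every integer $l\ge1$. Normalize and let $l\to\infty$. Continuity gives $p\sim p'$.

*Linearity.* The differences $\mu-\mu'$ with $\mu\sim\mu'$ form a subspace $W$ of the space $V_0$ of finitely supported signed measures of mass zero. If $p-p'=\mu-\mu'$ is such a difference, then $p+\mu'=p'+\mu\sim p'+\mu'$, so $p\sim p'$. Thus $p\sim p'$ exactly when $p-p'\in W$.

Fix a key $k_0$ and let $\phi(k)$ be the class of $\delta_k-\delta_{k_0}$ in $V_0/W$. This gives the stated equivalence. It also shows that $U$ is the space of all functions whose expectation is determined by $S(p)$.

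*Dimension.* If $\phi(k_1),\dots,\phi(k_l)$ are linearly independent, then $S$ embeds the $l$-simplex of distributions on $k_0,\dots,k_l$. Hence $V_0/W\cong\mathbb R^N$ with $N\le\dim S(\mathcal P)$. The vectors $\phi(k)$ span this space and include $0$, so $K^\circ\ne\emptyset$.

*Continuity of $\psi$.* For a finite set $F$ of keys, $\Phi$ is a quotient map from the simplex of distributions on $F$ onto $\operatorname{conv}\phi(F)$. So $\psi$ is continuous on this polytope. Every point of $K^\circ$ is interior to such a polytope.

*Continuity of $\phi$.* Suppose $k_i\to k$ but $\|\phi(k_i)-\phi(k)\|\ge\eta>0$. Choose $p$ with $\Phi(p)\in K^\circ$ and with mass $\beta>0$ at $k$. Take a closed ball $B\subset K^\circ$ about $\Phi(p)$ of radius at most $\beta\eta$. For suitable $t_i\in(0,\beta]$, the distributions $p_i=p+t_i(\delta_{k_i}-\delta_k)$ have $\Phi(p_i)\in\partial B$. Along a subsequence on which $t_i$ converges, $S(p_i)\to S(p)$. But $S(p_i)$ lies in the compact set $\psi(\partial B)$, which omits $S(p)$. This is a contradiction. □

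### A.3 PROOF OF THEOREM 3.3

For $d=1$ use the Gauss rule (App. A.6). For $d=2$, Newton's identities and the fundamental theorem of algebra show that the first $n$ complex moments give a bijection $\mathcal E_n\to\mathbb C^n$. Its inverse is continuous because the roots of a monic polynomial depend continuously on its coefficients. So the root rule satisfies Def. 3.1 and is exact on $\mathcal E_n$.

Now let $d\ge3$ and suppose that a rule exists. We derive incompatible bounds on $N$.

**Step 1: a lower bound.** The map $\Phi$ is continuous and injective on $\mathcal E_n^\circ$, so $N\ge nd$. For $d=3$, exchanging two keys reverses the orientation of the connected space of ordered configurations. Hence $\mathcal E_n^\circ$ is not orientable and cannot be an open subset of $\mathbb R^{3n}$. Thus
$$N\ge nd,\qquad\text{and}\qquad N\ge3n+1\ \text{ if }d=3.\tag{4}$$

**Step 2: a disc of clusters.** Put $j=\lfloor n/2\rfloor$ and $l=n-j$. Call the first coordinate of a key its *height*. Choose keys $a_1,\dots,a_l$ of distinct heights. Around them choose open slabs $T_1,\dots,T_l$, defined by intervals of height with disjoint closures. Define
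$$O=\{p\in\mathcal P_n:p(T_i)>0\text{ for all }i\},\qquad O'=O\setminus\mathcal P_l.$$
Both sets are open in $\mathcal P_n$.

Identify the first two coordinates with $\mathbb C$, with height as the real part. Let $D\subset\mathbb C^j$ be a small closed ball about $0$. For $\zeta\in D$, let $p_\zeta\in\mathcal E_n$ have the keys $a_i\pm\sqrt{\zeta_i}$ for $i\le j$, together with $a_l$ if $n$ is odd. This defines a continuous map of pairs
$$f:(D,\partial D)\to(O,O').$$

**Step 3: $f$ is nonzero on $H_{2j}$.** Let $V\subset O'$ be the open submanifold of $\mathcal P_n^\circ$ with two atoms in each of $T_1,\dots,T_j$, and one in $T_l$ if $n$ is odd. For $i\le j$ put
$$g_i(p)=\iint_{T_i\times T_i}\tanh\|k-k'\|\,dp(k)\,dp(k').$$
Let $Y\subset V$ consist of the distributions in which the two atoms of each pair have the same height and $g_1=\dots=g_j$. These $2j-1$ equations have independent differentials on $Y$. Indeed, moving one atom vertically changes only one height difference, while moving a pair apart horizontally changes only its $g_i$. So $Y$ is a submanifold of $V$ of codimension $2j-1$.

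We claim that $Y$ is closed in $O'$. Let $p\in O'$ be a limit of members of $Y$. Each member has $l$ heights, so $p$ has at most $l$. Since $p\in O$, it has exactly one height in each slab and no others. The restrictions to the slabs therefore converge. It follows that $g_1(p)=\dots=g_j(p)$, and that $p$ has no more atoms in any slab than a member of $Y$ has. If the $g_i(p)$ were zero, $p$ would lie in $\mathcal P_l$. So they are all positive, and $p\in Y$.

By excision, the mod 2 Thom class of $Y$ defines a class in $H^{2j-1}(O',O'\setminus Y)$, and hence in $H^{2j-1}(O')$. This class counts transverse intersections with $Y$.

The sphere $f|_{\partial D}$ meets $Y$ only at the point where all $\zeta_i$ equal the same negative number. The intersection is transverse, because the height differences control the arguments of the $\zeta_i$, and the differences of the $g_i$ control the differences of their moduli. Thus $f_*[\partial D]\ne0$ in $H_{2j-1}(O')$. Consequently $f_*[D]\ne0$ in $H_{2j}(O,O')$.

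**Step 4: an upper bound.** Choose $p_*$ with $\Phi(p_*)\in K^\circ$, and set
$$f_t(\zeta)=S\big((1-t)p_\zeta+tp_*\big).$$
Exactness gives $f_0=f$. By continuity and compactness, $f_t$ is a homotopy of maps $(D,\partial D)\to(O,O')$ for small $t$.

Let $\Omega=K^\circ\cap\psi^{-1}(O)$ and $Z=\Omega\cap\psi^{-1}(\mathcal P_l)$. Then $\Omega$ is open and $Z$ is closed in $\Omega$. For small $t>0$, the map $f_t$ factors through $\psi:(\Omega,\Omega\setminus Z)\to(O,O')$. Step 3 gives $H_{2j}(\Omega,\Omega\setminus Z)\ne0$, so Alexander duality gives $\dim Z\ge N-2j$.

On the other hand, $Z$ is a countable union of compact sets, each embedded in $\mathcal P_l$ by $\psi$. So $\dim Z\le l(d+1)-1$, and therefore
$$N\le nd+n-1-j(d-1).$$
For $d=3$ the right side is at most $3n$. For $d\ge4$ it is less than $nd$, since $3\lfloor n/2\rfloor\ge n$. Both cases contradict Eqn. 4. □

### A.4 PROOF OF THEOREM 3.4

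The surrogate determines the mean, so the mean is an affine function of $\Phi(p)$. Let $K_a$ be the slice of $K^\circ$ on which it equals $a$. Take any distribution mapped into $K^\circ$, and mix a small multiple of it with a suitable point mass. This gives $p_*$ with $\Phi(p_*)\in K_a$.

The only one-atom distribution with mean $a$ is $\delta_a$. After removing at most one point from $K_a$, we therefore obtain a set $K_a'$ that $\psi$ maps into $\mathcal P_2^\circ$. The direction of the line through the two atoms gives a continuous map $g:K_a'\to\mathbb{RP}^{d-1}$.

Let $p_u=\frac12(\delta_{a+\rho u}+\delta_{a-\rho u})$, and suppose that no $u$ has the stated property. Then every $S(p_u)$ has two atoms whose difference is not orthogonal to $u$. This condition is open. By compactness, there is a $t>0$ for which it also holds for every $S((1-t)p_u+tp_*)$. The map
$$[u]\longmapsto g\big(\Phi((1-t)p_u+tp_*)\big)$$
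then never sends a line to a perpendicular line. It is thus homotopic to the identity of $\mathbb{RP}^{d-1}$ along shortest geodesics.

This map factors through $K_a'$, a relatively open convex set with at most one point removed. Each component of such a set has fundamental group $0$ or $\mathbb Z$. The identity of $\pi_1(\mathbb{RP}^{d-1})=\mathbb Z_2$ cannot factor through either group. So the required $u$ exists.

For this $u$ we have $s(zu)=\log2+z\,u^Ta$, which gives Eqn. 2. □

### A.5 PROOF OF THEOREM 3.8

*The statistics are polynomials.* The space $U$ consists of all functions whose expectation is determined by $S(p)$. It is therefore invariant under similarities. Convolution with a smooth approximate identity maps the finite-dimensional space $U$ into itself and tends to the identity, so it is eventually onto. Hence the members of $U$ are smooth, and $U$ is closed under each partial derivative $\partial_i$.

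Dilation conjugates $\partial_i$ to $2\partial_i$, so $\partial_i$ is nilpotent on $U$. Thus $U$ consists of polynomials. By dilation invariance it contains their homogeneous parts. Dilations about $k$ also force $S(\delta_k)=\delta_k$, so $U$ contains a nonconstant function. Part 1 follows, with $D=N\le2n-1$.

*An averaging principle.* Let $G$ be a compact connected group of rotations and let $k$ be a key. The average of $\phi$ over the orbit $Gk$ lies in the convex hull of the compact set $\phi(Gk)$. It therefore equals $\Phi(p)$ for some $p\in\mathcal P$.

Invariance of $U$ gives $\Phi(gp)=\Phi(p)$ for $g\in G$, so $S(p)$ is $G$-invariant. A finite orbit of a connected group is a point, so $S(p)$ is supported on the fixed points of $G$. By self-consistency, $\Phi(S(p))=\Phi(p)$. Hence the orbit average of any $h\in U$ is a convex combination of values of $h$ at fixed points.

*Harmonicity.* For $d\ge2$ take $G=SO(d)$. Every $h\in U$ has average $h(0)$ on spheres about the origin. By translation invariance it has the mean value property, so it is harmonic.

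*Part 2.* Homogeneous harmonic polynomials of degree $i\ge1$ in the plane are spanned by $\operatorname{Re}k^i$ and $\operatorname{Im}k^i$. Rotations act irreducibly on this span. Closure under differentiation then shows that $U$ consists of all harmonic polynomials up to some degree $D$. The surrogate of the $D$-th roots of unity is invariant under rotation by $2\pi/D$ and has $\mathbf E[k^D]=1$. It has a nonzero atom and hence at least $D$ atoms. So $D\le n$.

*Part 3.* Suppose $U$ has a member of degree at least two. Differentiating a homogeneous part gives a nonzero harmonic quadratic form in $U$. The group $O(d)$ acts irreducibly on these forms, so $U$ contains
$$h(k)=d\,(e_1^Tk)^2-\|k\|^2.$$
Take the group $G=SO(d-1)$ of rotations fixing $e_1$. As $d\ge3$, its fixed points form the $e_1$-axis, on which $h\ge0$. But $h=-1$ on the orbit of $e_2$, contradicting the averaging principle. So $U$ contains only affine functions, and $S(p)=S(\delta_{\bar k})=\delta_{\bar k}$. □

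### A.6 PROOF OF THEOREM 3.5

Let $S$ be exact on $\mathcal P_n$. Then $\Phi:\mathcal P_n\to K$ and $\psi$ are inverse bijections. Lemma 3.2 and invariance of domain give $N=n(d+1)-1$ and $\Phi(\mathcal P_n^\circ)\subseteq K^\circ$.

*Fewer atoms map to the boundary.* Suppose $p\in\mathcal P_{n-1}$ and that $B\subset K^\circ$ is a closed ball about $\Phi(p)$. The set $\psi(B)$ is compact, hence tight. Let $\|k_i\|\to\infty$. Tightness gives $\phi(k_i)\notin B$ for large $i$. So for some $t_i\in(0,1)$,
$$p_i=(1-t_i)p+t_i\delta_{k_i}\in\mathcal P_n$$
has $\Phi(p_i)\in\partial B$. Then $p_i\in\psi(\partial B)$, and tightness forces $t_i\to0$. Thus $p_i\to p$, although the compact set $\psi(\partial B)$ omits $p$. This contradiction shows that $\Phi$ is a homeomorphism from $\mathcal P_n^\circ$ onto $K^\circ$.

*The case $d\ge2$.* Rotate two equally weighted atoms through a half turn about their midpoint, keeping the other atoms out of the way. This loop in $\mathcal P_n^\circ$ does not close in the covering space of labelled configurations, so it is not contractible. But $K^\circ$ is convex, a contradiction.

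*The case $d=1$.* Here $\dim U=2n$. If a nonzero member of $U$ had $2n$ zeros, the evaluation matrix at those points would be singular. A vector in its kernel would give $p,p'$ with disjoint supports, at most $2n$ atoms in total, and $\Phi(p)=\Phi(p')$.

They cannot both lie in $\mathcal P_n$. So one of them, say $p$, has more than $n$ atoms, and $p'\in\mathcal P_{n-1}$. Now $p$ is a mixture in which a member of $\mathcal P_n^\circ$ has positive weight, so $\Phi(p)\in K^\circ$. But $\Phi(p')\notin K^\circ$. Hence $U$ is a Chebyshev space, and $S$ is its Gauss rule.

*The converse.* Let $U$ be a $2n$-dimensional Chebyshev space containing the constants. For $p\notin\mathcal P_n$, Krein's theorem supplies a member of $\mathcal P_n$ with the same moments. Members of $\mathcal P_n$ are determined by their moments, because $U$ interpolates arbitrary data on $2n$ points. This gives exactness and order invariance.

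If the input keys stay inside $(a,b)$, the output stays in the compact set of members of $\mathcal P_n$ supported in $[a,b]$. On that set the moment map is a homeomorphism onto its image, which gives continuity.

Finally, the classical rule is basis-free because its statistics are invariant under similarities. Thm. 3.8 shows that there is no other. □

### A.7 PROOF OF THEOREM 3.7

The root rule was checked in App. A.3. The rule $\mu_r\pm\sigma_r$ is continuous and selects the unique member of $\mathcal E_2$ with the given first two moments. Both rules are basis-free, since their statistics are invariant under similarities. Thm. 3.3 excludes $d\ge3$.

For any rule in the statement, $\Phi:\mathcal E_n\to K$ and $\psi$ are inverse bijections, and $N=nd$. The rule is therefore determined by $U$. In the basis-free case, Thm. 3.8 determines $U$ from its dimension. This proves uniqueness.

It remains to exclude $d=1$ with $n\ge3$. Identify $\mathcal E_n$ with $\{r_1\le\dots\le r_n\}\subset\mathbb R^n$. Invariance of domain, applied to both $\Phi$ and $\psi$, gives $\Phi(\mathcal E_n^\circ)=K^\circ$. The distribution $\frac{n-1}{n}\delta_0+\frac1n\delta_1$ has a repeated key, so it maps to the boundary of $K$. A supporting hyperplane gives a nonzero $h\in U$ with $h\ge0$ and $h(0)=h(1)=0$.

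This function has fewer than $n$ zeros, since otherwise a member of $\mathcal E_n^\circ$ would map to the boundary. For every $t\in[0,1]$, the surrogate of $(1-t)\delta_0+t\delta_1$ has $\mathbf E[h]=0$, so it is supported on those zeros. Only finitely many members of $\mathcal E_n$ have such a support. Yet these surrogates are pairwise distinct, because $\phi(0)\ne\phi(1)$. This is a contradiction. □

### A.8 PROOF OF PROPOSITION 3.6

The error is zero when $p\in\mathcal P_n$. Otherwise let $\pi$ be the monic orthogonal polynomial of degree $n$ for $p$. Its roots are the atoms, and they lie in the interval of norms. Markov's remainder formula for Gaussian quadrature gives, for some $\xi$ in that interval,
$$\mathbf E_p[e^{rz}]-\mathbf E_{S(p)}[e^{rz}]=\frac{z^{2n}e^{\xi z}}{(2n)!}\,\mathbf E_p[\pi^2].$$
Among monic polynomials of degree $n$, $\pi$ minimizes $\mathbf E_p[\pi^2]$. Comparison with the Chebyshev polynomial bounds this quantity by $4(\epsilon/4)^{2n}$. Divide by $\mathbf E_{S(p)}[e^{rz}]\ge e^{\xi z-\epsilon|z|}$ and use $\log(1+x)\le x$ to obtain the bound.

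For $n=2$, take atoms $\mu_r+c\pm b$ with weights $\frac12(1\mp c/b)$. Under this distribution $x=r-\mu_r$ has mean zero and satisfies $x^2=2cx+\sigma_r^2$. So $\mathbf E[x^2]=\sigma_r^2$ and $\mathbf E[x^3]=2c\sigma_r^2$, as required. This gives the score in Eqn. 3.

Matching $\mu_v$ and $\Sigma_{rv}$ gives the atoms the values $\mu_v+x\Sigma_{rv}/\sigma_r^2$. The attention-weighted mean of $x$ is
$$s'(z)-\mu_r=\frac{\sigma_r^2\tanh bz}{b-c\tanh bz},$$
which gives the value in Eqn. 3. □

### A.9 PROOF OF PROPOSITION 3.9

Let $d=2e$, and identify keys with complex polynomials $k(x)$ of degree less than $e$. Let $\mathcal V$ be the space of complex polynomials of degree at most $2e-2$, with any norm. For a cluster, put $y=\mathbf E[(k-\bar k)^2]\in\mathcal V$. The pair $(\bar k,y)$ carries the same information as the moments $(\mathbf E[k],\mathbf E[k^2])$.

Squaring is a proper continuous injection $\mathbb R^d/\{\pm1\}\to\mathcal V$. Its image is thus a closed copy of a contractible, locally finite polyhedron, which is an absolute retract. Let $R$ be a continuous retraction of $\mathcal V$ onto this image.

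Write $y-R(y)=\lambda h$ with $\lambda\ge0$ and $\|h\|=1$. Split $h=A+x^{e-1}B$, where $A$ and $B$ have degree less than $e$ and depend linearly on $h$. Apply the identity
$$\alpha\beta=\Big(\frac{\alpha+\beta}{2}\Big)^2+\Big(\mathrm i\,\frac{\alpha-\beta}{2}\Big)^2$$
to $1\cdot A$ and to $x^{e-1}\cdot B$. This gives $h=g_1^2+\dots+g_4^2$, where the keys $g_i$ are bounded continuous functions of $h$.

Define $S(p)$ as follows. Divide mass $1/(1+\lambda)$ equally between the two keys $\bar k\pm\sqrt{(1+\lambda)R(y)}$. Divide the remaining mass equally among the eight keys $\bar k\pm2\sqrt{1+\lambda}\,g_i$.

This distribution is continuous in $(\bar k,y)$, including at $\lambda=0$, where the last eight weights vanish. Its mean is $\bar k$, and its mean centered square is $R(y)+\lambda h=y$. Hence $S$ is order-invariant and self-consistent. For two keys $a\pm u$ we have $y=u^2$ and $\lambda=0$, so $S$ returns those two keys. □
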